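\documentclass[12pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp comparison of expectile skewness and dispersion at arbitrary levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberl and Klar proved that the skewness measure built from the expectiles at levels $\alpha,1/2,1-\alpha$ preserves van Zwet's convex transformation order. They left the case of arbitrary levels $u<v<w$ open. We show that a convex transformation multiplies the ratio of the upper to the lower interexpectile distance by at least $\min\{1,(1-u)/u,w/(1-w)\}$, and that this constant is best possible. Hence, the order is preserved if and only if $u\le 1/2\le w$. The inequality already holds under the weaker DMRL order. We also characterize the distributions for which no restriction on the levels is needed; they include the normal and exponential laws. For $L_p$-quantiles with $p\notin\{1,2\}$, in contrast, no choice of three levels preserves the order. Finally, the same sharp constant governs the dispersive order, which therefore does not imply the expectile dispersive order.
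\end{abstract}

{\bfseries Keywords:} Expectile, skewness, convex transformation order, DMRL order, $L_p$-quantile, dispersive order.

\section{Introduction}

Many descriptive measures are built from quantiles, and each has a counterpart built from expectiles. Whether the counterpart measures the same feature of a distribution has to be decided by a stochastic order. In the tradition of \citet{zwet} and \citet{oja}, a functional $\gamma$ is a measure of skewness if
\begin{enumerate}
\item[S1.] it is invariant under increasing affine maps,
\item[S2.] it changes sign under reflection, and
\item[S3.] $\gamma(X)\le\gamma(Y)$ whenever $X$ precedes $Y$ in the convex transformation order $\le_c$.
\end{enumerate}
The difficult property is S3. Write $e_X$ for the expectile function of $X$, and put
\begin{equation}\label{gamma}
\Gamma_X(u,v,w)=\frac{e_X(w)-e_X(v)}{e_X(v)-e_X(u)},\qquad 0<u<v<w<1 .
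\end{equation}
With quantiles in place of expectiles, this ratio satisfies S3 for all levels, by the definition of convexity. For $(u,v,w)=(\alpha,1/2,1-\alpha)$, the quantity $(\Gamma_X-1)/(\Gamma_X+1)$ is the expectile skewness $\tilde s_2(\alpha)$ of \citet{ek22}.

Stochastic orders for expectiles have been studied by \citet{bellini}, \citet{bkm}, \citet{arab}, \citet{zeng} and \citet{cascos}, among others. The closest work is \citet{ek23}. Building on \citet{arab}, their Thm.~5 shows that $\tilde s_2(\alpha)$ satisfies S3, and the argument applies equally to all triples $(u,1/2,w)$. Their Remark~6 leaves general triples open. We know of no later result on this question. The $\theta$-order of \citet{pp} is related to one of our tools, see Remark~\ref{rem-credit}.

Our main result, Thm.~\ref{thm-main}, settles the question for every triple:
\begin{equation}\label{const}
\inf_{X\le_c Y}\frac{\Gamma_Y(u,v,w)}{\Gamma_X(u,v,w)}=C(u,w):=\min\Big\{1,\frac{1-u}{u},\frac{w}{1-w}\Big\}.
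\end{equation}
Thus S3 holds exactly when $u\le1/2\le w$, and the middle level plays no role. The theorem also improves the known case, since $\le_c$ can be weakened to the DMRL order, and the inequality under $\le_c$ is strict unless the transformation is affine. Two further open questions of \citet{ek23} are answered as well: their orders $\le_{s_2}$ and $\le_{sf}$ are incomparable, and the dispersive order does not imply the expectile dispersive order.

Section~\ref{sec-pre} fixes the notation and derives an identity for interexpectile distances. The main result is proved in Section~\ref{sec-skew}. In Section~\ref{sec-full}, we determine for which distributions the comparison extends to all levels. Section~\ref{sec-lp} treats $L_p$-quantiles, and Section~\ref{sec-disp} deals with dispersion.

\section{Preliminaries}\label{sec-pre}

Unless stated otherwise, random variables have a finite mean, no atoms, and an interval as support. The interior of the support of $X$ is denoted by $I_X$, the mean by $\mu_X$, the cdf by $F_X=1-\bar F_X$ and the quantile function by $q_X$. Subscripts are dropped when no confusion can arise. The words increasing and decreasing are used in the weak sense.

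Let $L(t)=E(t-X)_+$ and $R(t)=E(X-t)_+$. Then $L'=F$, $R'=-\bar F$ and $L(t)-R(t)=t-\mu$. For $\alpha\in(0,1)$, the expectile $e(\alpha)$ of \citet{newey} is the unique solution of $\alpha R(t)=(1-\alpha)L(t)$. Hence, $e$ is the inverse of $\breve F=L/(L+R)$ \citep{jones}. The function $\breve F$ maps $I_X$ onto $(0,1)$ and has a continuous positive derivative there. Further, $e_{-X}(\alpha)=-e_X(1-\alpha)$. We put
\[
M(\alpha)=E|X-e(\alpha)|,\quad \tau(\alpha)=F(e(\alpha)),\quad W_\alpha(s)=\alpha(1-s)+(1-\alpha)s,\quad \beta_\alpha=\frac{\alpha}{1-\alpha}.
\]
The defining equation gives
\begin{equation}\label{basic}
L(e(\alpha))=\alpha M(\alpha),\quad R(e(\alpha))=(1-\alpha)M(\alpha),\quad e(\alpha)-\mu=(2\alpha-1)M(\alpha).
\end{equation}
Differentiating $\breve F$ yields the familiar formula for $e'$, and $M'=(2\tau-1)e'$. Therefore,
\begin{equation}\label{deriv}
e'(\alpha)=\frac{M(\alpha)}{W_\alpha(\tau(\alpha))},\qquad (\log M)'(\alpha)=\frac{2\tau(\alpha)-1}{W_\alpha(\tau(\alpha))}.
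\end{equation}
On the probability scale, we write
\begin{equation}\label{hat}
\hat L(s)=L(q(s))=\int_0^s y\,dq(y),\qquad \hat R(s)=R(q(s))=\int_s^1(1-y)\,dq(y).
\end{equation}

\begin{definition}
\begin{enumerate}
\item[(i)] $X\le_c Y$ (convex transformation order) if $q_Y\circ F_X$ is convex on $I_X$.
\item[(ii)] $X\le_{dmrl}Y$ (DMRL order) if $\hat R_Y/\hat R_X$ is increasing on $(0,1)$.
\item[(iii)] $X\le_{e\text{-}c}Y$ (expectile convex transformation order) if $\Gamma_X(u,v,w)\le\Gamma_Y(u,v,w)$ for all $0<u<v<w<1$.
\item[(iv)] $X\le_{we\text{-}c}Y$ (weak expectile convex transformation order) if the inequality in (iii) holds for all triples with $u\le 1/2\le w$.
\end{enumerate}
\end{definition}

The order in (ii) was introduced for life distributions by \citet{kochar}. For exponential $Y$, it says that $X$ has a decreasing mean residual life, whereas (i) requires an increasing failure rate. The order in (iii) was proposed by \citet[Remark~6]{ek23}. It holds if and only if $e_Y\circ\breve F_X$ is convex, that is, if and only if $e_Y'/e_X'$ is increasing. Note that $X\le_cY$ is equivalent to $-Y\le_c-X$, and likewise for $\le_{e\text{-}c}$.

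The following integrated version of (\ref{deriv}) is our basic tool.

\begin{lemma}\label{lem-id}
For $0<a<b<1$, let $\bar\tau(a,b)\in(0,1)$ be the average of $F$ over $[e(a),e(b)]$. Then
\begin{equation}\label{ident}
e(b)-e(a)=\frac{(b-a)M(b)}{W_a(\bar\tau(a,b))}=\frac{(b-a)M(a)}{W_b(\bar\tau(a,b))}.
\end{equation}
Consequently, for all $X,Y$ and $0<u<v<w<1$,
\begin{equation}\label{quot}
\frac{\Gamma_Y(u,v,w)}{\Gamma_X(u,v,w)}
=\frac{W_u(\bar\tau_Y(u,v))}{W_u(\bar\tau_X(u,v))}\cdot\frac{W_w(\bar\tau_X(v,w))}{W_w(\bar\tau_Y(v,w))}.
\end{equation}
\end{lemma}

\begin{proof}
The function $g_\alpha=(1-\alpha)L-\alpha R$ has derivative $W_\alpha\circ F$. By (\ref{basic}), $g_\alpha(e(c))=(c-\alpha)M(c)$ for $c\in(0,1)$. Since $W_\alpha$ is affine, integration over $[e(a),e(b)]$ gives
\[
(b-\alpha)M(b)-(a-\alpha)M(a)=(e(b)-e(a))\,W_\alpha(\bar\tau(a,b)).
\]
The choices $\alpha=a$ and $\alpha=b$ yield (\ref{ident}). Expressing both distances in (\ref{gamma}) through $M(v)$, we obtain
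\[
\Gamma(u,v,w)=\frac{w-v}{v-u}\cdot\frac{W_u(\bar\tau(u,v))}{W_w(\bar\tau(v,w))},
\]
and (\ref{quot}) follows.
\end{proof}

\section{Expectile skewness at arbitrary levels}\label{sec-skew}

We first characterize the order $\le_{we\text{-}c}$. Let $r=M_Y/M_X$. By (\ref{basic}), $r(\alpha)$ is the ratio of $e_Y(\alpha)-\mu_Y$ to $e_X(\alpha)-\mu_X$ for $\alpha\ne1/2$. Further, let $D(s)=\int_s^1(q(y)-\mu)\,dy$, which is the absolute Lorenz curve up to its sign.

\begin{proposition}\label{prop-equiv}
The following conditions are equivalent:
\begin{enumerate}
\item[a)] $X\le_{we\text{-}c}Y$.
\item[b)] $r$ is increasing on $(0,1)$.
\item[c)] $\bar\tau_X(a,b)\le\bar\tau_Y(a,b)$ for all $0<a<b<1$.
\item[d)] $\tau_X\le\tau_Y$ on $(0,1)$.
\item[e)] $\hat L_Y/\hat R_Y\le\hat L_X/\hat R_X$ on $(0,1)$.
\item[f)] $D_Y/D_X$ is increasing on $(0,1)$.
\end{enumerate}
If the inequality in e) is strict everywhere, then so is the one in c).
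\end{proposition}

\begin{proof}
Assume a). For $1/2<v<w$ and for $u<v<1/2$, respectively, we have
\[
1+\Gamma(1/2,v,w)=\frac{e(w)-\mu}{e(v)-\mu},\qquad 1+\frac1{\Gamma(u,v,1/2)}=\frac{\mu-e(u)}{\mu-e(v)}.
\]
Hence, $r$ increases on $(1/2,1)$ and on $(0,1/2)$, and b) follows by continuity.

By (\ref{ident}), $M(b)/M(a)$ is the value of $W_a/W_b$ at $\bar\tau(a,b)$. As $(W_a/W_b)'=(b-a)/W_b^2>0$, the differences $r(b)-r(a)$ and $\bar\tau_Y(a,b)-\bar\tau_X(a,b)$ have the same sign. So b) and c) are equivalent. If $u\le1/2\le w$, then $W_u$ is increasing and $W_w$ is decreasing. Thus, c) implies a) by (\ref{quot}).

The equivalence of b) and d) follows from (\ref{deriv}), which gives
\[
(\log r)'(\alpha)=\frac{\tau_Y(\alpha)-\tau_X(\alpha)}{W_\alpha(\tau_X(\alpha))\,W_\alpha(\tau_Y(\alpha))}.
\]
Next, $\tau$ is an increasing bijection of $(0,1)$ with inverse $\breve F\circ q=\hat L/(\hat L+\hat R)$, so d) and e) are equivalent. These steps also carry strict inequality from e) through d) and b) to c).

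Finally, $D(s)=s\hat R(s)+(1-s)\hat L(s)$ and $D'=\hat R-\hat L$. Hence, $(\log D)'(s)=(1-y)/(s+(1-s)y)$ with $y=\hat L(s)/\hat R(s)$. This expression is strictly decreasing in $y$, which shows that e) and f) are equivalent.
\end{proof}

\begin{proposition}\label{prop-chain}
We have $X\le_cY\Rightarrow X\le_{dmrl}Y\Rightarrow X\le_{we\text{-}c}Y$. If $q_Y\circ F_X$ is convex and not affine, then $\bar\tau_X(a,b)<\bar\tau_Y(a,b)$ for all $a<b$.
\end{proposition}

\begin{proof}
Let $\phi=q_Y\circ F_X$ be convex, with right derivative $\phi'>0$. For $x\in I_X$, with integrals restricted to $I_X$,
\[
R_Y(\phi(x))=\int_{t>x}\phi'(t)\bar F_X(t)\,dt,\qquad L_Y(\phi(x))=\int_{t<x}\phi'(t)F_X(t)\,dt .
\]
So $R_Y(\phi(x))/R_X(x)$ is the mean of the increasing function $\phi'$ over $\{t>x\}$ with weight $\bar F_X$. It increases in $x$, which is the first implication. We also see that
\begin{equation}\label{tangent}
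R_Y(\phi(x))\ge\phi'(x)R_X(x),\qquad L_Y(\phi(x))\le\phi'(x)L_X(x).
\end{equation}
If $\phi$ is not affine, then for every $x$ at least one of these inequalities is strict. Hence, Prop.~\ref{prop-equiv}e) holds strictly, which proves the last assertion.

Now assume only that $h=\hat R_Y/\hat R_X$ is increasing, and fix $s\in(0,1)$. For $0<s_1<s_2\le s$,
\[
\hat R_Y(s_1)-\hat R_Y(s_2)\le h(s_2)\big(\hat R_X(s_1)-\hat R_X(s_2)\big)\le h(s)\big(\hat R_X(s_1)-\hat R_X(s_2)\big).
\]
By (\ref{hat}), this means that $dq_Y\le h(s)\,dq_X$ as measures on $(0,s]$. Therefore, $\hat L_Y(s)\le h(s)\hat L_X(s)$, which is Prop.~\ref{prop-equiv}e).
\end{proof}

\begin{remark}\label{rem-credit}
The first implication in Prop.~\ref{prop-chain} goes back to \citet{kochar}. The step from $\le_c$ to d) and e) is a Jensen-type inequality, and we do not claim it as new; comparisons of this kind are studied by \citet{arab}. Restricted to those $s$ for which both quantiles exceed the means, e) is the $\theta$-order of \citet{pp}. On this range, they derive e) from convexity of a differentiable transformation and prove its equivalence with f) (their Prop.~3 and Thm.~3). What we add is the link to the ratios (\ref{gamma}), together with the sufficiency of the DMRL order.

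Condition b) gives $r(\alpha)\le r(1/2)\le r(1-\alpha)$ for $\alpha<1/2$. This says that the expectiles of $X$ and $Y$ are ordered after standardization by mean and mean absolute deviation, which is the $s$-order of \citet{arab}. Thus, $\le_{we\text{-}c}$ lies between $\le_c$ and the order used in the proof of \citet[Thm.~5]{ek23}.
\end{remark}

We now come to the main result. Recall the constant $C(u,w)$ from (\ref{const}).

\begin{theorem}\label{thm-main}
Let $0<u<v<w<1$.
\begin{enumerate}
\item[a)] If $X\le_{dmrl}Y$, and in particular if $X\le_cY$, then
\[
\Gamma_Y(u,v,w)\ge C(u,w)\,\Gamma_X(u,v,w).
\]
The inequality is strict if $q_Y\circ F_X$ is convex and not affine.
\item[b)] The constant is best possible, even among bounded random variables with $X\le_cY$.
\end{enumerate}
In particular, $\Gamma(u,v,w)$ preserves $\le_c$ if and only if $u\le1/2\le w$, and $\le_c$ does not imply $\le_{e\text{-}c}$.
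\end{theorem}

\begin{proof}
a) By Props.~\ref{prop-equiv} and \ref{prop-chain}, $\bar\tau_X\le\bar\tau_Y$. Hence, the first factor in (\ref{quot}) is at least $1$ if $u\le1/2$. If $u>1/2$, it exceeds $(1-u)/u$, because $W_u$ maps $(0,1)$ into $(1-u,u)$. In the same way, the second factor is at least $1$ if $w\ge1/2$, and it exceeds $w/(1-w)$ if $w<1/2$. The cases $u>1/2$ and $w<1/2$ exclude each other. This proves the inequality, and its strictness in these two cases.

If $u\le1/2\le w$, at least one of $W_u,W_w$ is strictly monotone. Strictness then follows from the last assertion of Prop.~\ref{prop-chain}.

b) If $u\le1/2\le w$, take $Y=X$. Let $u>1/2$. For $U$ uniformly distributed on $(-1,1)$, $n\in\mathbb N$ and $\theta>0$, define
\[
Z_{n,\theta}=2(n+1)\big(U_+^n-\theta\,U_-^n\big),
\]
where $x_-=(-x)_+$. This variable satisfies the standing assumptions and has $R(0)=1$ and $L(0)=\theta$. As $n\to\infty$, it converges to $0$ almost surely. Integrating $L'=F$ and $R'=-\bar F$ from $0$ to $t$, we get $L(t)\to\theta+t_+$ and $R(t)\to1+t_-$ for every $t$. So the increasing functions $L-\beta_\alpha R$ converge pointwise to a strictly increasing continuous function, and their zeros converge:
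\[
e_{Z_{n,\theta}}(\alpha)\longrightarrow
\begin{cases}
\beta_\alpha-\theta,&\beta_\alpha\ge\theta,\\
1-\theta/\beta_\alpha,&\beta_\alpha\le\theta.
\end{cases}
\]
Put $X_n=Z_{n,\beta_v}$ and $Y_n=Z_{n,\beta_u}$. Then $Y_n=\phi(X_n)$ with $\phi(t)=t_+-(\beta_u/\beta_v)t_-$, which is convex. Hence, $X_n\le_cY_n$. Moreover,
\begin{equation}\label{limits}
e_{X_n}(v)-e_{X_n}(u)\to\frac{\beta_v-\beta_u}{\beta_u},\qquad e_{Y_n}(v)-e_{Y_n}(u)\to\beta_v-\beta_u,
\end{equation}
whereas $e(w)-e(v)\to\beta_w-\beta_v$ for both sequences. Therefore, $\Gamma_{Y_n}/\Gamma_{X_n}\to1/\beta_u=(1-u)/u$.

The case $w<1/2$ follows by reflection, since $\Gamma_{-X}(u,v,w)=1/\Gamma_X(1-w,1-v,1-u)$.
\end{proof}

The theorem yields skewness measures that compare the two tails without reference to a center. The choice $b=1/2$ below gives $\tilde s_2(a)$.

\begin{corollary}
For $0<a<b\le1/2$, the functional
\[
\frac{[e_X(1-a)-e_X(1-b)]-[e_X(b)-e_X(a)]}{[e_X(1-a)-e_X(1-b)]+[e_X(b)-e_X(a)]}
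\]
satisfies S1--S3 and preserves $\le_{dmrl}$.
\end{corollary}

\begin{proof}
S1 and S2 are immediate. Let $X\le_{dmrl}Y$, and put $\sigma(c,d)=(e_Y(d)-e_Y(c))/(e_X(d)-e_X(c))$. For $u\le1/2\le w$, Thm.~\ref{thm-main} states that $\sigma(u,v)\le\sigma(v,w)$, and $\sigma(u,w)$ is a weighted mean of these two numbers. The triples $(a,b,1-a)$ and $(a,1-b,1-a)$ thus give $\sigma(a,b)\le\sigma(a,1-a)\le\sigma(1-b,1-a)$, which implies the claim.
\end{proof}

\citet[Remark~6]{ek23} also ask whether one of the following two orders implies the other. One writes $X\le_{s_2}Y$ if $\tilde s_{2,X}\le\tilde s_{2,Y}$ on $(0,1/2)$. With $S(t)=1+(R(\mu+t)-R(\mu-t))/t$ and $d=E|X-\mu|=2R(\mu)$, one writes $X\le_{sf}Y$ if $S_X(td_X)\le S_Y(td_Y)$ for all $t>0$.

\begin{proposition}
Neither of the orders $\le_{s_2}$ and $\le_{sf}$ implies the other.
\end{proposition}

\begin{proof}
It suffices to find, for each order, a pair which is ordered in both directions by this order, but not by the other. Let $X+1$ be standard exponential, and let $f$ be the density of $X$. Fix $\alpha_0<1/2$ with $t_1=e_X(1-\alpha_0)>1$, and put $t_0=e_X(\alpha_0)\in(-1,0)$. Suppose that $h$ is smooth, supported in a fixed compact subset of $(-1,\infty)\setminus\{0\}$, and sufficiently small in $C^2$. Then $f+h''$ is the density of a variable $Y$ with $R_Y=R_X+h$, $L_Y=L_X+h$, $\mu_Y=0$ and $d_Y=d_X$.

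First, take $h$ even, supported in $(-1,1)\setminus\{0\}$, with $h(t_0)\neq0$. Then $S_Y=S_X$. On the other hand, $e_Y(1-\alpha_0)=t_1$ and $e_Y(\alpha_0)\ne t_0$, so $\tilde s_{2,Y}(\alpha_0)\ne\tilde s_{2,X}(\alpha_0)$.

Second, let $g$ be smooth and compactly supported in $(0,1)\setminus\{1/2\}$, with $g(\alpha)=g(1-\alpha)$ and $g(\alpha_0)\ne0$. For small $\varepsilon>0$, the function $(1+\varepsilon g)e_X$ has a smooth inverse $A_\varepsilon$ on $(-1,\infty)$. This inverse agrees with $\breve F_X$ outside a fixed compact subset of $(-1,\infty)\setminus\{0\}$, and $A_\varepsilon-\breve F_X\to0$ in $C^2$ as $\varepsilon\to0$. By (\ref{basic}), $R_X(t)=t(1-\breve F_X(t))/(2\breve F_X(t)-1)$ for $t\neq0$. Hence,
\[
h(t)=\frac{t\,(1-A_\varepsilon(t))}{2A_\varepsilon(t)-1}-R_X(t),
\]
extended by zero, is admissible for small $\varepsilon$. The resulting $Y$ has $\breve F_Y=A_\varepsilon$, so $e_Y=(1+\varepsilon g)e_X$ and $\tilde s_{2,Y}=\tilde s_{2,X}$. However, $h(t_1)\ne0=h(-t_1)$, so $S_Y(t_1)\ne S_X(t_1)$.
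\end{proof}

\section{The expectile convex transformation order}\label{sec-full}

Although $\le_c$ does not imply $\le_{e\text{-}c}$ in general, it may do so when one of the two distributions is fixed. Let $X$ have a density $f$ which is continuous and positive on $I_X$. For $x\in I_X$, define
\[
J_\alpha(x)=\frac{2(2F(x)-1)}{W_\alpha(F(x))}+\frac{(2\alpha-1)f(x)N_\alpha(x)}{W_\alpha(F(x))^2},
\qquad
N_\alpha=\begin{cases}R/(1-\alpha),&\alpha\ge1/2,\\ L/\alpha,&\alpha<1/2,\end{cases}
\]
where $F$, $L$ and $R$ belong to $X$.

\begin{theorem}\label{thm-full}
\begin{enumerate}
\item[a)] The implication $X\le_cY\Rightarrow X\le_{e\text{-}c}Y$ holds for every $Y$ if and only if $J_\alpha(x)\ge J_\alpha(e_X(\alpha))$ for all $\alpha\in(0,1)$ and all $x\in I_X$ with $x>e_X(\alpha)$.
\item[b)] The implication $Y\le_cX\Rightarrow Y\le_{e\text{-}c}X$ holds for every $Y$ if and only if $J_\alpha(x)\le J_\alpha(e_X(\alpha))$ for all $\alpha\in(0,1)$ and all $x\in I_X$ with $x<e_X(\alpha)$.
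\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi=q_Y\circ F$ be convex. Then $F_Y=F\circ\phi^{-1}$ is locally Lipschitz on $I_Y$. By (\ref{deriv}), $\log e_Y'$ is locally Lipschitz on $(0,1)$. Given $\alpha$, put $x=\phi^{-1}(e_Y(\alpha))$. Since $F(x)=\tau_Y(\alpha)\ge\tau_X(\alpha)$, we have $x\ge e_X(\alpha)$. For all but countably many $\alpha$, the map $\phi$ is differentiable at $x$, and (\ref{deriv}) yields
\begin{equation}\label{second}
(\log e_Y')'(\alpha)=\frac{2(2F(x)-1)}{W_\alpha(F(x))}+\frac{(2\alpha-1)f(x)}{W_\alpha(F(x))^2}\cdot\frac{M_Y(\alpha)}{\phi'(x)}.
\end{equation}
For $Y=X$, this reads $(\log e_X')'(\alpha)=J_\alpha(e_X(\alpha))$. By (\ref{basic}) and (\ref{tangent}),
\begin{equation}\label{sandwich}
\frac{R(x)}{1-\alpha}\le\frac{M_Y(\alpha)}{\phi'(x)}\le\frac{L(x)}{\alpha}.
\end{equation}
Using the left inequality for $\alpha\ge1/2$ and the right one for $\alpha<1/2$, we obtain $(\log e_Y')'(\alpha)\ge J_\alpha(x)$. Under the condition in a), $\log(e_Y'/e_X')$ therefore has a nonnegative derivative almost everywhere, and $X\le_{e\text{-}c}Y$.

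For the converse, fix $\alpha$ and $x\in I_X$ with $x>e_X(\alpha)$, so that $\alpha R(x)<(1-\alpha)L(x)$. Let $Y=\psi(X-x)$, where, for $\lambda>0$,
\[
\psi(t)=t_+-\frac{1-\exp(-\lambda t_-)}{\lambda}\quad(\alpha\ge1/2),\qquad
\psi(t)=t+\lambda\big(\exp(-t_+)-1+t_+\big)\quad(\alpha<1/2).
\]
Both functions are convex, strictly increasing, Lipschitz and continuously differentiable, with $\psi(0)=0$ and $\psi'(0)=1$. Let $\lambda$ run through $(0,\infty)$. In the first case, $R_Y(0)=R(x)$, while $L_Y(0)$ takes all values in $(0,L(x))$. In the second, $L_Y(0)=L(x)$, while $R_Y(0)$ takes all values in $(R(x),\infty)$. So we can choose $\lambda$ such that $e_Y(\alpha)=0$. The relevant inequality in (\ref{sandwich}) is then an equality, and (\ref{second}) gives $(\log e_Y')'(\alpha)=J_\alpha(x)$. Hence, $X\le_{e\text{-}c}Y$ forces $J_\alpha(x)\ge J_\alpha(e_X(\alpha))$.

Part b) is part a) applied to $-X$, because replacing $(X,\alpha,x)$ by $(-X,1-\alpha,-x)$ changes the sign of $J$.
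\end{proof}

A simple sufficient condition can be given in terms of the mean residual life $R/\bar F$ and the mean inactivity time $L/F$.

\begin{corollary}\label{cor-full}
Let $X$ have a continuous positive density on $I_X$. Assume that $R/\bar F$ is decreasing and convex, and that $L/F$ is increasing and convex. Then $Y_1\le_cX\le_cY_2$ implies $Y_1\le_{e\text{-}c}X\le_{e\text{-}c}Y_2$.
\end{corollary}

\begin{proof}
By Thm.~\ref{thm-full}, it suffices to show that every $J_\alpha$ is increasing. This is clear for $J_{1/2}=4(2F-1)$. For $\alpha>1/2$, put
\[
z=\frac{(2\alpha-1)\bar F}{1-\alpha+(2\alpha-1)\bar F},\qquad \rho=\frac{fR}{\bar F^2}=1+\Big(\frac{R}{\bar F}\Big)'.
\]
Using $1/W_\alpha(F)=(1-z)/(1-\alpha)$ and $\bar F/W_\alpha(F)=z/(2\alpha-1)$, we find
\begin{equation}\label{Jz}
J_\alpha=\frac2{1-\alpha}+\frac{\rho z^2-2z}{(1-\alpha)(2\alpha-1)}.
\end{equation}
Here, $z$ is decreasing with values in $(0,1)$, and $\rho$ is increasing with values in $(0,1]$. On this range, $\rho z^2-2z$ increases in $\rho$ and decreases in $z$. Hence, $J_\alpha$ is increasing. For $\alpha<1/2$, apply the same argument to $-X$.
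\end{proof}

\begin{example}
\begin{enumerate}
\item[a)] Corollary~\ref{cor-full} covers the uniform, normal, logistic and exponential distributions. For the first three, symmetry shows that only $R/\bar F$ has to be checked. It is linear and decreasing in the uniform case. For the standard normal law, it equals $h(x)-x$, where the hazard rate $h$ satisfies $0<h'<1$ and $h''>0$ \citep{sampford}. For the logistic law, $\rho(x)=\exp(x)\log(1+\exp(-x))$ increases to $1$. For the standard exponential law, $R/\bar F=1$, and $L(x)/F(x)=y+y\coth y-1$ with $y=x/2$ is increasing and convex.

In particular, $Y_1\le_{e\text{-}c}Y_2$ whenever $Y_1$ has an increasing and $Y_2$ a decreasing failure rate.
\item[b)] Let $X$ have the Lomax distribution $\bar F(x)=(1+x)^{-k}$, $x>0$, with $k>1$. Then (\ref{Jz}) holds with the constant $\rho=k/(k-1)>1$. Let $\alpha\to1$. For fixed $x$, we have $z\to1$. At $x=e_X(\alpha)$, however, (\ref{basic}) gives $z=(x-\mu)/(\rho x)\to1/\rho$. The corresponding limits of $\rho z^2-2z$ are $\rho-2$ and $-1/\rho$, and $\rho-2>-1/\rho$. By Thm.~\ref{thm-full}b), there is some $Y\le_cX$ for which $Y\le_{e\text{-}c}X$ fails.
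\end{enumerate}
\end{example}

\section{Skewness based on $L_p$-quantiles}\label{sec-lp}

For $p>1$ and $E|X|^{p-1}<\infty$, the $L_p$-quantile $m_X(\alpha)$ of \citet{chen} is the unique solution $t$ of
\begin{equation}\label{lp}
\beta_\alpha E(X-t)_+^{p-1}-E(t-X)_+^{p-1}=0.
\end{equation}
Expectiles correspond to $p=2$, and for $p=1$ one sets $m_X=q_X$. Let $\Gamma^{(p)}_X$ be the ratio (\ref{gamma}) formed with $m_X$. One might expect that the positive results for $p=1$ and $p=2$ extend at least to the exponents in between. This fails for every triple, including $(\alpha,1/2,1-\alpha)$.

\begin{theorem}
Let $p\ge1$ and $0<u<v<w<1$. Then $\Gamma^{(p)}(u,v,w)$ preserves $\le_c$ if and only if either $p=1$, or $p=2$ and $u\le1/2\le w$.
\end{theorem}

\begin{proof}
The case $p=1$ is the definition of convexity, and $p=2$ is Thm.~\ref{thm-main}. Let $p\notin\{1,2\}$ and $k=p-1$. We first work with discrete variables. For $x\in(0,1)$ and $\varepsilon\ge0$, let $V_{x,\varepsilon}$ have the law $(\delta_0+\delta_1+\varepsilon\delta_x)/(2+\varepsilon)$. Equation (\ref{lp}) becomes
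\[
\beta_\alpha(1-t)^k-t^k+\varepsilon\big(\beta_\alpha(x-t)_+^k-(t-x)_+^k\big)=0 .
\]
For $\varepsilon=0$, the solution $t_\alpha\in(0,1)$ is given by $t_\alpha/(1-t_\alpha)=\beta_\alpha^{1/k}$. For $x\ne t_\alpha$, the implicit function theorem shows that the solution is $t_\alpha+\varepsilon h_\alpha(x)+o(\varepsilon)$, where
\[
h_\alpha(x)=\frac{1-t_\alpha}{k\,t_\alpha^{k-1}}\big(\beta_\alpha(x-t_\alpha)_+^k-(t_\alpha-x)_+^k\big).
\]
On either side of $t_\alpha$, the derivative $h_\alpha'(x)$ is a positive constant times $|x-t_\alpha|^{p-2}$. Write $t_v=\lambda t_u+(1-\lambda)t_w$ with $\lambda\in(0,1)$, and put $H=\lambda h_u+(1-\lambda)h_w-h_v$. For $x\notin\{t_u,t_v,t_w\}$, we get
\[
\Gamma^{(p)}_{V_{x,\varepsilon}}(u,v,w)=\frac{\lambda}{1-\lambda}+\frac{\varepsilon H(x)}{(1-\lambda)(t_v-t_u)}+o(\varepsilon).
\]
If $p<2$, then $H'(x)\to\infty$ as $x\downarrow t_u$. If $p>2$, then $H'(x)\to\lambda h_u'(t_v)+(1-\lambda)h_w'(t_v)>0$ as $x\downarrow t_v$. In both cases, there are $y<x$ in $(0,1)\setminus\{t_u,t_v,t_w\}$ with $H(y)<H(x)$. For a sufficiently small $\varepsilon>0$, the value of $\Gamma^{(p)}(u,v,w)$ is thus strictly smaller for $V_{y,\varepsilon}$ than for $V_{x,\varepsilon}$.

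Let $\phi:\mathbb R\to\mathbb R$ be affine on $(-\infty,x]$ and on $[x,\infty)$, with $\phi(0)=0$, $\phi(x)=y$ and $\phi(1)=1$. Then $\phi$ is strictly increasing and convex, and $\phi(V_{x,\varepsilon})$ has the law of $V_{y,\varepsilon}$. Put $X=V_{x,\varepsilon}+\eta G$ and $Y=\phi(X)$, where $\eta>0$ and $G$ is an independent standard normal variable. These variables satisfy the standing assumptions, have moments of all orders, and $X\le_cY$. The left side of (\ref{lp}) is strictly decreasing in $t$, and it converges pointwise as $\eta\to0$ by dominated convergence. Hence, the $L_p$-quantiles of $X$ and $Y$ converge to those of $V_{x,\varepsilon}$ and $V_{y,\varepsilon}$. For small $\eta$, we obtain $\Gamma_Y^{(p)}(u,v,w)<\Gamma_X^{(p)}(u,v,w)$.
\end{proof}

\section{Interexpectile distances and the dispersive order}\label{sec-disp}

One writes $X\le_{disp}Y$ if $q_Y-q_X$ is increasing, and $X\le_{e\text{-}disp}Y$ if $e_Y-e_X$ is increasing. \citet[Cor.~11]{ek23} showed that $e(v)-e(u)$ preserves $\le_{disp}$ for $u\le1/2\le v$, and asked whether $\le_{disp}$ implies $\le_{e\text{-}disp}$. The answer parallels the one for skewness.

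\begin{theorem}
\begin{enumerate}
\item[a)] For $0<u<v<1$,
\[
\inf_{X\le_{disp}Y}\ \frac{e_Y(v)-e_Y(u)}{e_X(v)-e_X(u)}=C(u,v).
\]
In particular, $\le_{disp}$ does not imply $\le_{e\text{-}disp}$.
\item[b)] Assume that, for at least one of $X$ and $Y$, the function $R/\bar F$ is decreasing and $L/F$ is increasing. Then $X\le_{disp}Y$ implies $X\le_{e\text{-}disp}Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\le_{disp}Y$. By (\ref{hat}), $\hat L_X\le\hat L_Y$ and $\hat R_X\le\hat R_Y$.

a) Since $\hat L$ increases and $\hat R$ decreases, (\ref{basic}) gives
\[
M(\alpha)=\min_{0<s<1}\max\big\{\hat L(s)/\alpha,\ \hat R(s)/(1-\alpha)\big\}.
\]
Hence, $M_X\le M_Y$. For $u\le1/2\le v$, the claim follows from $e(v)-e(u)=(2v-1)M(v)+(1-2u)M(u)$ and the choice $Y=X$. For $u>1/2$, (\ref{ident}) shows that the quotient equals
\[
\frac{M_Y(v)}{M_X(v)}\cdot\frac{W_u(\bar\tau_X(u,v))}{W_u(\bar\tau_Y(u,v))}>\frac{1-u}{u}.
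\]
The variables from the proof of Thm.~\ref{thm-main}b) satisfy $Y_n\le_{disp}X_n$. By (\ref{limits}), the quotient for this pair tends to $(1-u)/u$. The case $v<1/2$ follows by reflection.

b) Fix $\alpha$, and put $A=\hat R/((1-\alpha)W_\alpha)$ and $B=\hat L/(\alpha W_\alpha)$. Then $A_X\le A_Y$ and $B_X\le B_Y$. By (\ref{basic}) and (\ref{deriv}), $e'(\alpha)=A(\tau(\alpha))=B(\tau(\alpha))$. For the variable satisfying the assumption, $(1-s)/\hat R(s)$ and $s/\hat R(s)$ are both increasing, so its function $A$ is decreasing. Similarly, its function $B$ is increasing.

Write $s_X=\tau_X(\alpha)$ and $s_Y=\tau_Y(\alpha)$, and suppose that $s_Y\le s_X$. According to whether $X$ or $Y$ satisfies the assumption,
\[
A_X(s_X)\le A_X(s_Y)\le A_Y(s_Y)\qquad\text{or}\qquad A_X(s_X)\le A_Y(s_X)\le A_Y(s_Y).
\]
If $s_Y>s_X$, the same inequalities hold with $B$ in place of $A$. In all cases, $e_X'(\alpha)\le e_Y'(\alpha)$.
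\end{proof}

\begin{remark}
Every distribution with a log-concave density satisfies the assumption in b) \citep{bagnoli}. So the question of \citet{ek23} has a positive answer as soon as one of the two distributions has such a density.
\end{remark}

\end{document}
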